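\documentclass[final,3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[most]{tcolorbox}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\UE}{\mathrm{UE}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{Two alternating assignments make every origin--destination pair faster than in User Equilibrium whenever that equilibrium is linked and not optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
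Wardropian Cycles share travel time equally among the drivers of one origin--destination (OD) pair. They cannot help a pair that is slower in System Optimum than in User Equilibrium. This leaves open when a Cyclical User Equilibrium, in which every driver gains, exists across a whole network. We study the question for compliant, divisible traffic with smooth increasing link times and convex total time, allowing link flows to differ between days. Call an equilibrium \emph{linked} if the OD pairs cannot be divided into two groups whose choices among equilibrium routes are linearly independent; a chain of shared forks is enough. We prove that a linked equilibrium admits a Cyclical User Equilibrium if and only if it is not system optimal. Two alternating daily assignments suffice for any number of OD pairs. Every sufficiently small total saving can be divided in any prescribed proportions, without payments.

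For equilibria that are not linked, a linear program decides whether all pairs can gain to first order, and three daily assignments then suffice. The test succeeds for almost all BPR parameters at which every pair splits between congestible links. Alternation is essential. Even for linked equilibria with affine times, it is NP-hard to decide whether one fixed assignment can save any time without harming a pair. There are also linked networks in which such an assignment removes almost none of the worst-case Price of Anarchy, while two alternating ones remove almost all of it. In general, the saving we guarantee is only a part of the gap between equilibrium and optimum.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A dispatcher of connected vehicles can replace the User Equilibrium (UE) of \citet{Wardrop} with the System Optimum (SO). Drivers have a reason to agree only if their own journeys become shorter. \citet{Hoffmann} proposed to secure this by taking turns. In their \emph{Wardropian Cycles}, the drivers of an origin--destination (OD) pair rotate over the optimal routes until all have the same average time. If that average beats the UE time, the pair is in \emph{Cyclical User Equilibrium} (CUE).

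Rotation does not change the average time of an OD pair. In the Barcelona study of \citet{Hoffmann}, about 17\% of the pairs are slower in SO than in UE, and no rotation helps them. The authors name two remedies. One is to compensate the losers, which they consider unlikely to be accepted. The other is the \emph{OD-fair System Optimum}, the best assignment in which no pair is slower than in UE. They leave this non-convex problem open. Behind it lies the basic question for the whole scheme: when can routing alone make everybody faster?

The OD-fair System Optimum uses the same link flows every day. We show that dropping this restriction changes the answer.

\begin{tcolorbox}[colback=gray!10,colframe=gray!30,coltitle=black,title=Odd and even days: illustrative example]
Three bridges take $30+x$, $30+x$ and $4x$ minutes when $x$ drivers use them. Three OD pairs have ten drivers each. Pair $\mathsf A$ can reach bridges 1 and 2, pair $\mathsf B$ bridges 2 and 3, and pair $\mathsf C$ bridges 3 and 1. In UE everybody travels 40 minutes. No fixed assignment saves any time without making some pair slower (Section~\ref{sec:illustration}). Now alternate:
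\begin{center}
\begin{tabular}{llll}
\toprule
 & Bridge 1 & Bridge 2 & Bridge 3\\
\midrule
Odd days & $8\mathsf A+1\mathsf C$ (39 min) & $2\mathsf A+10\mathsf B$ (42 min) & $9\mathsf C$ (36 min)\\
Even days & $2\mathsf A+10\mathsf C$ (42 min) & $8\mathsf A+1\mathsf B$ (39 min) & $9\mathsf B$ (36 min)\\
\bottomrule
\end{tabular}
\end{center}
The average times of the three pairs fall to $39.6$, $39.15$ and $39.15$ minutes.
\end{tcolorbox}

The mechanism is simplest at a fork used by two OD pairs. Make the left branch faster by $\varepsilon$ on odd days and the right branch faster on even days. Each day, let some drivers of the first pair exchange places with drivers of the second, so that the first pair gets more of the faster branch. The exchange does not alter link flows, so it need not be small. Travel time of order $\varepsilon$ passes from one pair to the other, while the imbalance costs the system only order $\varepsilon^2$. To first order, the fluctuation acts as a payment.

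A city may need thousands of such transfers, and fluctuations at different forks interfere. Nevertheless, two daily assignments carry all the transfers at once.

The contributions are the following, in the model of Section~\ref{sec:method}:
\begin{itemize}
\item The OD pairs fall into \emph{classes}, determined by linear algebra. To first order, three daily assignments realise every redistribution of travel time within the classes (Theorem~\ref{thm:three}).
\item If the equilibrium has a single class, a network-wide CUE exists exactly when UE is not optimal. Two daily assignments suffice, and small savings can be divided in any proportions (Theorem~\ref{thm:two}). This is the main result.
\item With several classes, a linear program decides whether everybody can gain to first order (Theorem~\ref{thm:test}). It succeeds for almost all BPR parameters at which every pair has a choice between congestible links in equilibrium (Theorem~\ref{thm:generic}).
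\item For one class and affine times, the recoverable share of the gap between UE and SO has a positive lower bound that depends only on the equilibrium route flows and the ratio of slopes (Proposition~\ref{prop:size}).
\item Even for one class, the OD-fair System Optimum is NP-hard to compute, and it can be worse than alternation by almost the whole worst-case Price of Anarchy (Propositions~\ref{prop:gap} and~\ref{prop:static}).
\end{itemize}

\subsection{Background}

Most work on fair routing compares drivers of the same OD pair \citep{Jahn,Jalota,Su}. The randomised routing of \citet{Basu} and the cycles of \citet{Hoffmann} equalise these drivers on average. Both keep the underlying flow fixed, and with it the average time of every pair.

Comparison with the equilibrium is the subject of the literature on Pareto improvements. \citet{Hagstrom} studied when a single flow helps some drivers and harms none, and \citet{Milchtaich} related Pareto efficiency to the topology of networks with one OD pair. \citet{Lawphongpanich} seek tolls that induce such improvements. With money, \citet{Guo} turn reductions of system cost into Pareto improvements by refunding toll revenue. \citet{Daganzo} combines pricing with restrictions that fall on different drivers on different days. We know of no earlier existence theorem in which variation of link flows alone provides the compensation between OD pairs.

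Several ingredients have precedents. That a flexible agent gains from fluctuating prices goes back to \citet{Waugh}. Exchanges that preserve link flows underlie the paired alternative segments of \citet{BarGera} and the redundancy of \citet{Mertikopoulos}. The non-convexity of a weighted total time, which our cycles exploit, is known from pricing with unequal values of time \citep{Engelson}. Section~\ref{sec:algebra} is a linearised relative of results of \citet{Varchenko} and \citet{AbramsKenyon} on prescribing the energies of a linear network. Its quadratic form is analogous to a stress matrix \citep{Connelly}. The dimension count in Theorem~\ref{thm:generic} is in the tradition of \citet{Dubey}. The reduction for Proposition~\ref{prop:general} uses disjoint paths, as in \citet{Roughgarden06}.

Section~\ref{sec:method} develops the existence theory. Section~\ref{sec:results} compares alternating and fixed assignments, and Section~\ref{sec:conclusions} lists open questions. The Appendix contains the quantitative estimate and the hardness proofs.

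\section{Methodology}\label{sec:method}

Let $W$ be a finite set of OD pairs. Pair $w$ has a divisible demand $Q_w>0$ and a finite set of routes $\cK_w$. Their disjoint union is $\cK$. Each link either has a constant time or is \emph{congestible}, and $E$ is the set of congestible links. For $e\in E$ we assume throughout that the time $t_e:[0,\infty)\to[0,\infty)$ is twice continuously differentiable, that $t_e'(x)>0$ for $x>0$, and that $x\,t_e(x)$ is convex. This includes BPR functions with positive integer exponents.

For $h\in\R^{\cK}$, the link flows of pair $w$ and the total link flows are the vectors in $\R^E$ given by
\[
(L_wh)_e=\sum_{k\in\cK_w:\,e\in k}h_k,\qquad Lh=\sum_{w}L_wh .
\]
Inequalities and absolute values of vectors are taken coordinatewise.

\begin{definition}
A \textbf{pattern} is a vector $f\ge0$ of route flows with $\sum_{k\in\cK_w}f_k=Q_w$ for all $w$. With $b_k$ the total time of the constant links of route $k$, put
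\[
T_k(f)=b_k+\sum_{e\in k\cap E}t_e\big((Lf)_e\big),\qquad
C_w(f)=\sum_{k\in\cK_w}f_kT_k(f),\qquad C(f)=\sum_wC_w(f).
\]
We write $\bC(f)=(C_w(f))_{w\in W}$.
\end{definition}

The total time $C$ is convex, and $f^{\SO}$ denotes a minimiser. The UE patterns, in which only fastest routes are used, form a polytope $\cU$. They all have the same $Lf$ and the same cost vector $\bC^{\UE}$ \citep{Beckmann}. We fix $f^{\UE}\in\cU$ with maximal support, so that it uses every route used by some equilibrium. The gap to be recovered is $\Delta=C(f^{\UE})-C(f^{\SO})$.

\begin{definition}\label{def:cue}
A \textbf{cycle with $n$ patterns} repeats $f_1,\dots,f_n$ on consecutive days. Its vector of \textbf{savings} is
\[
\bS=\bC^{\UE}-\frac1n\sum_{j=1}^n\bC(f_j).
\]
The cycle is \textbf{OD-fair} if $S_w\ge0$ for all $w$. It is a network-wide \textbf{Cyclical User Equilibrium} if $S_w>0$ for all $w$.
\end{definition}

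The OD-fair System Optimum of \citet{Hoffmann} is the best OD-fair cycle with one pattern. Definition~\ref{def:cue} concerns the averages of OD pairs. Section~\ref{sec:discrete} passes these averages on to individual drivers.

\subsection{Linked route choices}

Fix any pattern $f$ and let $x=Lf$. Let $H$ be the space of vectors in $\R^{\cK}$ that vanish on the routes unused by $f$ and sum to zero on each $\cK_w$. These are the reroutings among used routes. Put
\[
Z_w=L_wH,\qquad Z=LH=\sum_wZ_w .
\]
Thus $Z_w$ is spanned by the differences between the routes used by $w$. A pair with $Z_w=0$ is \textbf{captive}.

\begin{definition}
The \textbf{classes} of $f$ are the blocks $c$ of the finest partition of $W$ for which the spaces $Z_c=\sum_{w\in c}Z_w$ form a direct sum. The pattern is \textbf{linked} if it has one class. The equilibrium is linked if $f^{\UE}$ is.
\end{definition}

To see that this partition exists, list for each non-captive pair a basis of $Z_w$ and, as one further entry, the sum of that basis. Call the listed vectors $v_i$ \emph{generators}, and let $w(i)$ be the pair of $v_i$. Choose $h_i\in H$, supported on $\cK_{w(i)}$, with $Lh_i=v_i$.

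A \emph{circuit} is a minimal linearly dependent subfamily. The generators of one pair form a circuit. Being equal or lying on a common circuit is an equivalence relation, and the spans of its blocks form a direct sum \citep[Ch.~4]{Oxley}. Conversely, no circuit meets two summands of a direct sum. Hence the classes are these blocks, together with a singleton for each captive pair. In particular, \emph{any two generators of one class lie on a common circuit}.

\begin{remark}
Suppose two pairs share a fork: each uses two routes that differ by the same two congestible segments. Their spaces $Z_w$ then share a non-zero vector, so the pairs lie in one class. A pattern is therefore linked if shared forks connect all pairs. This is not necessary. In the opening example no fork is shared, but the vectors $e_1-e_2$, $e_2-e_3$, $e_3-e_1$ form a circuit.
\end{remark}

On $\R^E$ define $\ip{y}{z}=\sum_et_e'(x_e)y_ez_e$. Vectors of $Z$ vanish on unused links, so this is an inner product on $Z$. The derivative $\bJ$ of $\bC$ at $f$ is
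\[
J_w(h)=\sum_{k\in\cK_w}h_kT_k(f)+\ip{L_wf}{Lh}.
\]
If $f$ is a UE and $h\in H$, the first sum vanishes.

\begin{definition}
A \textbf{swap} is a vector $d\in H$ with $Ld=0$. The \textbf{transfer} produced by a swap $d$ and a change of link flows $z\in\R^E$ is
\[
\tau(d,z)=\big(\ip{L_wd}{z}\big)_{w\in W}.
\]
\end{definition}

Since the sum of the $Z_c$ is direct, a swap satisfies $\sum_{w\in c}L_wd=0$ for each class. Every transfer therefore lies in
\[
N=\Big\{u\in\R^W:\ \sum_{w\in c}u_w=0\text{ for every class }c\Big\}.
\]
A swap does not affect route times. Expanding the route times in $\varepsilon$ gives, uniformly for bounded swaps $d$ and bounded $h$,
\begin{equation}\label{eq:expansion}
\bC(f+d+\varepsilon h)=\bC(f)+\bJ(d)+\varepsilon\big[\bJ(h)+\tau(d,Lh)\big]+O(\varepsilon^2).
\end{equation}
Here and below, each $t_e$ is extended to a twice continuously differentiable function on $\R$.

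\subsection{Two fluctuations generate every transfer}\label{sec:algebra}

Fix a class $c$ with $Z_c\neq0$ and number its generators $v_0,\dots,v_m$. The first lemma finds one fluctuation in which $v_0$ trades with all other generators simultaneously.

\begin{lemma}\label{lem:form}
There are numbers $\delta_0=-1,\delta_1,\dots,\delta_m$ and a vector $z\in Z_c$ with
\begin{equation}\label{eq:signs}
\sum_{i=0}^m\delta_iv_i=0,\qquad \delta_i\ip{v_i}{z}>0\quad(1\le i\le m).
\end{equation}
For any such $\delta$ and $z$, all $\ip{v_i}{z}$ are non-zero, and the form
\[
B(y,y')=\sum_{i=0}^m\delta_i\frac{\ip{v_i}{y}\ip{v_i}{y'}}{\ip{v_i}{z}}
\]
is positive semidefinite on $Z_c$ with kernel $\R z$.
\end{lemma}

\begin{proof}
The vectors $v_1,\dots,v_m$ span $Z_c$, because $v_0$ lies on a circuit. For $\gamma\in(0,\infty)^m$, minimise $\sum_{i\ge1}\delta_i^2/\gamma_i$ subject to $\sum_{i\ge1}\delta_iv_i=v_0$. The minimiser is $\delta_i=\gamma_i\ip{v_i}{z}$, where $z\in Z_c$ is the unique solution of $\sum_{i\ge1}\gamma_i\ip{v_i}{z}v_i=v_0$. So each $\delta_i$ is a rational function of $\gamma$.

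None of these functions vanishes identically. Take a circuit containing $v_0$ and $v_i$. Set $\gamma=1$ on the circuit and let $\gamma\to0$ off it. The minimum stays bounded, so the coefficients off the circuit tend to zero. The circuit without $v_0$ is independent, so the remaining coefficients tend to those of the circuit relation, which are non-zero.

Choose $\gamma$ at which all $\delta_i\ne0$. Then $\delta_i\ip{v_i}{z}=\delta_i^2/\gamma_i>0$, which proves \eqref{eq:signs}.

Now assume \eqref{eq:signs} and put $\omega_i=\delta_i\ip{v_i}{z}$. We have $\sum_{i\ge0}\omega_i=0$, so $\omega_0<0$ and $\ip{v_0}{z}\ne0$. For $y\in Z_c$ put $\ell_i=\ip{v_i}{y}/\ip{v_i}{z}$. Then also $\sum_{i\ge0}\omega_i\ell_i=0$, and therefore
\[
B(y,y)=\sum_{i=0}^m\omega_i\ell_i^2=\sum_{i=1}^m\omega_i(\ell_i-\ell_0)^2 .
\]
This is non-negative. It vanishes exactly when all $\ell_i$ are equal, that is, when $y\in\R z$.
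\end{proof}

With $\delta$ as in \eqref{eq:signs}, the vector $d=\sum_i\delta_ih_i$ is a swap.

\begin{lemma}\label{lem:dual}
Suppose $\lambda\in\R^W$ is orthogonal to $\tau(d',z)$ for every swap $d'$ supported on the routes of $c$. Then some $y\in Z_c$ satisfies
\[
\ip{v_i}{y}=\lambda_{w(i)}\ip{v_i}{z}\quad(0\le i\le m),\qquad
\lambda\cdot\tau(d,y')=B(y,y')\quad(y'\in Z_c).
\]
If $y\in\R z$, then $\lambda$ is constant on $c$.
\end{lemma}

\begin{proof}
Every relation $\sum_i\delta_i'v_i=0$ gives a swap $d'=\sum_i\delta_i'h_i$, and hence $\sum_i\delta'_i\lambda_{w(i)}\ip{v_i}{z}=0$. So $v_i\mapsto\lambda_{w(i)}\ip{v_i}{z}$ extends to a linear functional on $Z_c$. Let $y$ represent it. Then $\lambda\cdot\tau(d,y')=\sum_i\lambda_{w(i)}\delta_i\ip{v_i}{y'}=B(y,y')$. The last claim holds because all $\ip{v_i}{z}$ are non-zero.
\end{proof}

\begin{proposition}\label{prop:onto}
There are a swap $d$ and a vector $z\in Z$ such that every $u\in N$ can be written as
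\[
u=\tau(d',z)+\tau(d,z')
\]
with a swap $d'$ and a vector $z'\in Z$.
\end{proposition}

\begin{proof}
First consider one class with $Z_c\ne0$, with $d'$ supported on its routes and $z'\in Z_c$. Let $\lambda$ be orthogonal to all vectors of the stated form. Lemma~\ref{lem:dual} gives $y$ with $B(y,y)=0$. Thus $y\in\R z$ and $\lambda$ is constant on $c$. So these vectors include all zero-sum vectors supported on $c$.

For several classes, add their swaps. Because $Z=\bigoplus_cZ_c$, any prescribed functionals on the spaces $Z_c$ are represented by a single vector of $Z$. This gives a common $z$ and a common $z'$. For captive pairs both sides vanish.
\end{proof}

\subsection{Three patterns replace payments}

\begin{theorem}\label{thm:three}
Let $f$ and $f'$ be any patterns, and let $N$ and $\bJ$ be taken at $f$. For every $u\in N$ and all small $\varepsilon>0$ there are patterns $f_1,f_2,f_3$ with link flows $x+O(\varepsilon)$ such that
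\[
\frac13\sum_{j=1}^3\bC(f_j)=\bC(f)+\varepsilon\big[\bJ(f'-f)+u\big]+O(\varepsilon^2).
\]
In particular, if $f$ is linked and not system optimal, some cycle with three patterns makes every OD pair strictly faster than under $f$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:onto}, write $u=\tau(d',Lh)+\tau(d,Lh')$ with $h,h'\in H$. Both terms are bilinear, so we may rescale to have $|d|,|d'|\le f/8$. With $\alpha=(1,-1,0)$ and $\beta=(1,1,-2)$ put
\[
d_j=\alpha_jd'+\beta_jd,\qquad g_j=\tfrac32\alpha_jh+\tfrac12\beta_jh'.
\]
Then
\begin{equation}\label{eq:triple}
|d_j|\le f/4,\qquad\sum_jd_j=\sum_jg_j=0,\qquad\frac13\sum_j\tau(d_j,Lg_j)=u .
\end{equation}
Set $f_j=f+d_j+\varepsilon(f'-f+g_j)$. On routes unused by $f$ this equals $\varepsilon f'\ge0$, and on used routes it is positive for small $\varepsilon$. So $f_j$ is a pattern. Averaging \eqref{eq:expansion} gives the formula.

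For the last claim take $f'=f^{\SO}$. By convexity $\sum_wJ_w(f'-f)<0$. With one class, $u$ can be chosen to make all coordinates of $\bJ(f'-f)+u$ equal, and hence negative.
\end{proof}

The pattern $f$ here need not be an equilibrium. It may, for example, describe observed traffic.

\subsection{Two patterns suffice at a linked equilibrium}

Two days give only one fluctuation about their mean, whereas Proposition~\ref{prop:onto} uses two. We let the mean change of link flows serve as the second. This is possible because at equilibrium a swap can be applied on both days at no cost to anyone.

\begin{theorem}\label{thm:two}
Let the equilibrium be linked. A network-wide Cyclical User Equilibrium exists if and only if $\Delta>0$. In that case, let $\pi\in\R^W$ be any vector of positive shares with sum $1$. For every sufficiently small $\sigma>0$ there is a cycle with two patterns whose savings are exactly
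\[
\bS=\sigma\pi .
\]
\end{theorem}

\begin{proof}
Every cycle has $\sum_wS_w\le\Delta$, so $\Delta>0$ is necessary. Assume it. Put $f=f^{\UE}$, $\bar h=f^{\SO}-f$ and $\mu=-\sum_wJ_w(\bar h)$. By convexity $\mu\ge\Delta>0$. If there is only one OD pair, the pattern $f+\varepsilon\bar h$ suffices. Otherwise no pair is captive.

Take $\delta$, $z$, $B$ and $d$ from Section~\ref{sec:algebra}. The inequalities in \eqref{eq:signs} survive small changes of $z$. We may therefore assume that $\ip{x}{z}\ne0$, unless $\ip{x}{\cdot}$ vanishes on all of $Z$. For $s\in\R$ put
\[
\bJ_s(h)=\bJ(h)+s\,\tau(d,Lh).
\]

\emph{Step 1. For all but finitely many $s$, the space
$R_s=\{\bJ_s(g)+\tau(d',z):g\in H,\ d'\text{ a swap}\}$
contains $N$.}

Choose one generator $v_{i(w)}$ of each pair, and define a bilinear form on $Z$ by
\[
A(y,y')=\sum_w\frac{\ip{v_{i(w)}}{y}}{\ip{v_{i(w)}}{z}}\,\ip{L_wf}{y'}.
\]
Note that $A(z,y')=\ip{x}{y'}$. Let $\lambda$ be orthogonal to $R_s$, and take $y$ from Lemma~\ref{lem:dual}. Since $f$ is a UE, $J_w(g)=\ip{L_wf}{Lg}$ for $g\in H$. Hence
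\begin{equation}\label{eq:pencil}
(A+sB)(y,Lg)=\lambda\cdot\bJ_s(g)=0\qquad\text{for all }g\in H .
\end{equation}

Let $r=\dim Z$ and use a basis of $Z$ that starts with $z$. Rows correspond to the first argument of a form. By Lemma~\ref{lem:form}, the matrix of $B$ has zero first row and column, and its remaining block $B'$ is positive definite.

If $\ip{x}{z}\ne0$, the coefficient of $s^{r-1}$ in $\det(A+sB)$ is $\ip{x}{z}\det B'\ne0$. For all but finitely many $s$, \eqref{eq:pencil} then forces $y=0$.

Otherwise the whole first row of $A+sB$ vanishes. Its lower right block $A'+sB'$ is invertible for all but finitely many $s$, and \eqref{eq:pencil} then forces $y\in\R z$.

In both cases $\lambda$ is constant, and so orthogonal to $N$. The exceptional values of $s$ do not depend on $\lambda$. This proves Step 1.

\emph{Step 2. The two patterns.}
Fix a non-exceptional $s$ with $|sd|\le f/4$. Choose $g(u)\in H$ and swaps $d'(u)$, linear in $u\in N$, with
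\[
\bJ_s(g(u))+\tau(d'(u),z)=u .
\]
The coordinates of $\bJ_s(\bar h)$ sum to $-\mu$, so $u_0=-\mu\pi-\bJ_s(\bar h)$ lies in $N$. Choose $h\in H$ with $Lh=z$, and $\eta>0$ with $|\eta d'(u)|\le f/4$ for $u$ near $u_0$. Define
\[
f_\pm=f+sd\pm\eta\,d'(u)+\varepsilon\big(\bar h+g(u)\pm h/\eta\big).
\]
For $u$ near $u_0$ and small $\varepsilon\ge0$ these are patterns, as in the previous proof. At a UE, $\bJ$ vanishes on swaps. Averaging \eqref{eq:expansion} over the two signs gives
\[
\bS=-\varepsilon\big[\bJ_s(\bar h+g(u))+\tau(d'(u),z)\big]+O(\varepsilon^2)
=\varepsilon\big[\mu\pi-(u-u_0)\big]+O(\varepsilon^2).
\]

\emph{Step 3. Exact shares.}
The function $\bS(\varepsilon,u)$ is twice continuously differentiable and vanishes at $\varepsilon=0$. So $\bS=\varepsilon\Phi(\varepsilon,u)$ with $\Phi$ continuously differentiable. Let
\begin{equation}\label{eq:projection}
Pu=u-\Big(\sum_wu_w\Big)\pi
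\end{equation}
be the projection of $\R^W$ onto $N$ along $\pi$. Then $P\Phi(0,u)=-(u-u_0)$. The implicit function theorem gives a continuously differentiable $u(\varepsilon)$ with $u(0)=u_0$ and $P\Phi(\varepsilon,u(\varepsilon))=0$. Thus $\bS=\sigma(\varepsilon)\pi$, where $\sigma(\varepsilon)=\mu\varepsilon+O(\varepsilon^2)$ is continuous. It takes every sufficiently small positive value.
\end{proof}

\begin{remark}
The unconstrained step $f+\varepsilon\bar h$ also saves $\mu\varepsilon+O(\varepsilon^2)$ in total, so prescribing the shares costs nothing to first order. Taking $\pi$ proportional to $\bC^{\UE}$ (when it is positive) gives every OD pair the same percentage saving.
\end{remark}

\subsection{Equilibria that are not linked}

With several classes, Theorem~\ref{thm:three} describes all that any cycle can achieve to first order. In this section $f=f^{\UE}$. Consider the condition
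\begin{equation}\label{eq:test}
\text{some pattern }f'\text{ has }\sum_{w\in c}J_w(f'-f)<0\text{ for every class }c.
\end{equation}
It is checked by a linear program in $f'$.

\begin{theorem}\label{thm:test}
\begin{enumerate}
\item[(a)] If \eqref{eq:test} holds, there is $\gamma>0$ such that, for all small $\varepsilon>0$, some cycle with three patterns, each within distance $\varepsilon$ of $\cU$, has $\min_wS_w\ge\gamma\varepsilon$.
\item[(b)] If \eqref{eq:test} fails, there is $M$ such that every cycle, of any length, whose patterns lie within distance $\varepsilon$ of $\cU$ has $\min_wS_w\le M\varepsilon^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose $u\in N$ so that $\bJ(f'-f)+u$ is constant on each class. It is then negative in every coordinate. Apply Theorem~\ref{thm:three}. The vectors $f+d_j$ in its proof lie in $\cU$, so the three patterns are within $O(\varepsilon)$ of $\cU$. Rescale $\varepsilon$.

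(b) The vectors of class sums in \eqref{eq:test} form a convex set that misses the open negative orthant. Separation gives a probability vector $\lambda\in\R^W$, constant on classes, with
\begin{equation}\label{eq:weights}
\lambda\cdot\bJ(f'-f)\ge0\qquad\text{for all patterns }f'.
\end{equation}
Write a pattern of the cycle as $f'=f+d+\varepsilon h$, with $f+d\in\cU$ and $\|h\|\le1$. As $f$ has maximal support, $d$ is a swap. Transfers lie in $N$, so $\lambda\cdot\tau(d,Lh)=0$. By \eqref{eq:expansion} and \eqref{eq:weights}, $\lambda\cdot\bC(f')\ge\lambda\cdot\bC^{\UE}-M\varepsilon^2$. Averaging over the cycle gives $\min_wS_w\le\lambda\cdot\bS\le M\varepsilon^2$.
\end{proof}

Unless some pairs are captive, case (b) requires a coincidence.

\begin{theorem}\label{thm:generic}
Fix the routes, the demands, the constant links and an integer $p\ge1$. Let $t_e(x)=t_e^0+a_ex^p$ for $e\in E$. For Lebesgue-almost all $(t^0,a)\in(0,\infty)^{2|E|}$ the following holds: if no OD pair is captive at equilibrium, then \eqref{eq:test} holds, and so a network-wide CUE with three patterns exists.

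The hypothesis may be weakened to the following. For every non-empty set $R$ of classes, the restriction of $Z$ to the links used by $R$ has dimension at least $|R|$.
\end{theorem}

\begin{proof}
Without captive pairs the spaces $Z_c$, $c\in R$, are non-zero, independent and supported on the links used by $R$. So it suffices to treat the weaker hypothesis. Call parameters \emph{bad} if it holds and \eqref{eq:test} fails.

We use the following fact \citep[Ch.~4]{Dries}. If all fibres of a surjective semialgebraic map $X\to Y$ have dimension $m$, then $\dim X=\dim Y+m$. If they have dimension at most $m$, then $\dim X\le\dim Y+m$.

Let $\Psi$ send $(t^0,a)$ to the equilibrium link flows and link times $(x,\bar t)$. Both $\Psi$ and the bad set are defined by first-order formulas over the reals, so they are semialgebraic. A non-empty fibre of $\Psi$ consists of all positive parameters with $t_e^0+a_ex_e^p=\bar t_e$ for every $e$. It is parametrised by $a$ in an open box of dimension $|E|$. Hence the image of $\Psi$ has dimension $|E|$.

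On one fibre, $\cU$, $Z$ and the classes are constant, and we may keep $f$ fixed. At a bad point take $\lambda$ from \eqref{eq:weights}. Let $R$ be the set of classes on which it is positive. Small multiples of $h\in H$ of either sign can be added to $f$, so $\lambda\cdot\bJ(h)=0$. With $y=\sum_w\lambda_wL_wf$ this reads
\[
\sum_{e:\,x_e>0}a_e\,x_e^{p-1}y_ez_e=0\qquad\text{for all }z\in Z .
\]
The vector $y$ is positive on the links used by $R$. For fixed $\lambda$, these are therefore at least $|R|$ independent linear equations in $a$. But $\lambda$ ranges over a simplex of dimension $|R|-1$. There are finitely many sets $R$, so the bad points of the fibre have dimension at most $|E|-1$. The whole bad set has dimension at most $2|E|-1$, and hence measure zero.
\end{proof}

\subsection{Size of the savings}

Theorem~\ref{thm:two} does not say how large $\sigma$ can be. One might fear that the recoverable share vanishes when the Price of Anarchy is close to one. The changes for single pairs can then be of order $\sqrt\Delta$, far above the total gain $\Delta$. However, the cost of compensation is quadratic, so it is again of order $\Delta$.

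\begin{proposition}\label{prop:size}
For every linked pattern $f$ there is $\phi(f)>0$ with the following property. Take any affine link times for which $f$ is a UE and the slopes of the used congestible links differ by a factor of at most $\Lambda$. Then for all positive shares $\pi$ with sum $1$, some cycle with three patterns has
\[
\bS=\sigma\pi,\qquad\sigma\ge\phi(f)\,\Lambda^{-2}\Delta .
\]
\end{proposition}

\begin{proof}
See \ref{app:size}.
\end{proof}

\subsection{Discretisation}\label{sec:discrete}

Let the demands be rational and let each driver carry flow $1/\nu$, with every $\nu Q_w$ an integer. Given a network-wide CUE, round its patterns to multiples of $1/\nu$, preserving the demands. For large $\nu$ all savings remain positive, by continuity.

In each pattern, number the $\nu Q_w$ places of pair $w$. After every pass through the $n$ patterns, shift the drivers of $w$ cyclically by one place, as in \citet{Hoffmann}. After $\nu Q_w$ passes, each driver has held each place of each pattern once. All drivers of $w$ then have the same average time, and it is below the UE time. These are the two conditions that define CUE in \citet{Hoffmann}. They now hold for all OD pairs together, with route times that depend on the day.

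\subsection{Method summary and limitations}

\begin{enumerate}
\item The numbers two and three count flow patterns. The rotation that equalises individual drivers can be much longer.
\item As in \citet{Hoffmann}, drivers comply, and the scheme is compared with a return of all traffic to UE. We do not claim stability against a single driver who takes the fastest route of the day.
\item An equilibrium with several pairs, one of them captive, is not linked. Benchmark networks are likely to contain such pairs, and Theorem~\ref{thm:test} is then the applicable result. We have not run its test on city data.
\item The proofs use only the incidence of routes and links. So $w$ may be a type of driver making several trips, with a separate copy of the network for each period. A shared fork on any one trip then links two types.
\end{enumerate}

\section{Results}\label{sec:results}

We now compare alternation with the OD-fair System Optimum.

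\subsection{Illustration}\label{sec:illustration}

In the opening example, UE costs $1200$ minutes, the divisible SO costs $1150$, and the alternation costs $1179$. We check that every OD-fair pattern has the UE link flows. Hence two patterns cannot be replaced by one in Theorem~\ref{thm:two}.

Suppose an OD-fair pattern changes the link flows by $z\ne0$. Two bridges cannot both gain flow, since the pair choosing between them would lose. Relabel the bridges cyclically so that $z_1>0\ge z_2,z_3$. The slopes $(a_1,a_2,a_3)$ are a rotation of $(1,1,4)$, so $2a_1\ge\sqrt{a_2a_3}$.

Let $\alpha$ be the share on bridge 1 of the pair that can reach bridges 1 and 2. Let $\beta$ be the share on bridge 3 of the pair that can reach bridges 3 and 1. Then $z_1=10(\alpha-\beta)$, so $\alpha>\beta$. Fairness to these two pairs means
\[
\alpha a_1z_1\le(1-\alpha)a_2|z_2|,\qquad(1-\beta)a_1z_1\le\beta a_3|z_3| .
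\]
This forces $\alpha<1$ and $\beta>0$. The inequality of arithmetic and geometric means gives the contradiction
\[
z_1=|z_2|+|z_3|\ge a_1z_1\Big(\frac{\alpha}{(1-\alpha)a_2}+\frac{1-\beta}{\beta a_3}\Big)>\frac{2a_1z_1}{\sqrt{a_2a_3}}\ge z_1 .
\]

\subsection{Alternation can be worth the whole Price of Anarchy}

For an integer $p\ge1$, let $y_p\in(0,1)$ minimise $(1-y)^{p+1}+y$, and denote the minimum by $1/\rho_p$. Then $\rho_p$ is the worst-case Price of Anarchy for polynomial times of degree at most $p$ with non-negative coefficients \citep{Roughgarden03}. For example, $\rho_1=4/3$.

\begin{proposition}\label{prop:gap}
For every $p$ and $\varepsilon>0$ there is a network with four OD pairs, such polynomial times and a linked equilibrium, in which:
\begin{itemize}
\item every OD-fair pattern has total time at least $(\rho_p-\varepsilon)C(f^{\SO})$;
\item some network-wide CUE with two patterns has average total time at most $(1+\varepsilon)C(f^{\SO})$.
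\end{itemize}
\end{proposition}

\begin{proof}
Let $\eta>0$ be small. Three stages of two parallel links lead to a common destination. Stage 1 has a fast link with time $x^p$ and a slow link with time $1+\eta x$. Both links of stage 2 have time $4\eta x$, and both links of stage 3 have time $\eta^2x$.

Pair 1 has demand $1$ and chooses at every stage. The other pairs have demand $\eta$ each. Pair 2 starts on the slow link. Pairs 3 and 4 start on the first and the second link of stage 2, respectively. In UE, pair 1 takes the fast link, and every link of stages 2 and 3 carries $\ell=(1+3\eta)/2$. All pairs share the fork of stage 3, so the equilibrium is linked.

Consider an OD-fair pattern. No driver gains more than $\eta^2$ at stage 3. Fairness to pairs 3 and 4 therefore lets each time at stage 2 rise by at most $\eta^2$. The sum of these two times is constant, so each also falls by at most $\eta^2$. If pair 1 sends $y$ over the slow link, fairness to pair 2 gives $\eta y\le2\eta^2$. The total time is thus at least $(1-2\eta)^{p+1}$, which tends to $1$ as $\eta\to0$.

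Now let pair 1 send $y_p$ over the slow link every day. At stage 2, all of pair 1 takes the first link on odd days and the second on even days, while pair 2 takes the other link. At stage 3, pair 1 takes one link and the small pairs take the other.

The small pairs gain at stage 3, since $3\eta<\ell$. The average load of each link of stage 2 is still $\ell$, so pairs 3 and 4 gain overall. Pair 2 loses $\eta y_p$ at stage 1 and gains $4\eta(\ell-2\eta)>\eta$ at stage 2. As $\eta\to0$, the time of pair 1 and the total time both tend to $1/\rho_p<1$. Finally, $C(f^{\SO})$ lies between $1/\rho_p$ and this total time.
\end{proof}

\subsection{Computational complexity}

For a linked, suboptimal equilibrium, two patterns can always improve every pair. Whether one pattern can do so is hard to decide.

\begin{proposition}\label{prop:static}
Consider networks with affine times, two routes per OD pair, a linked equilibrium and $\Delta>0$. It is NP-hard to distinguish those in which one pattern makes every pair strictly faster from those in which no OD-fair pattern saves any time. Hence the saving of the OD-fair System Optimum is NP-hard to approximate within any factor.
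\end{proposition}

\begin{proof}
See \ref{app:static} (reduction from Independent Set).
\end{proof}

Without any assumption on the equilibrium, cycles are hard too. Unless $\mathrm P=\mathrm{NP}$, the local test of Theorem~\ref{thm:test} therefore has no efficient global counterpart for all networks.

\begin{proposition}\label{prop:general}
Fix $p\ge1$ and $\varepsilon>0$. Consider directed networks with two OD pairs, all simple paths as routes, and polynomial times of degree at most $p$ with non-negative coefficients. It is NP-hard to distinguish those having a network-wide CUE with total time at most $(1/\rho_p+\varepsilon)C(f^{\UE})$ from those in which no OD-fair cycle saves any time.
\end{proposition}

\begin{proof}
See \ref{app:general} (reduction from Two Disjoint Paths).
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Coordination over several days can redistribute travel time between OD pairs as well as within them. When the equilibrium is linked, any inefficiency can be turned into a gain for every driver, by one plan for odd days and one for even days. A search restricted to a single daily assignment can miss this gain entirely. Three questions remain.

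\paragraph{How much can be recovered in a real city?}
The classes and the test \eqref{eq:test} can be computed from an equilibrium with maximal support. It is an empirical question how often captive pairs make the test fail, and how large the savings are when it succeeds.

\paragraph{When is the recovered share independent of network size?}
The constant $\phi(f)$ of Proposition~\ref{prop:size} may be very small when groups of pairs are only weakly linked. An expansion condition on the shared forks might give a uniform bound.

\paragraph{Is the third pattern ever needed?}
Theorem~\ref{thm:test} uses three patterns. We do not know whether two suffice whenever \eqref{eq:test} holds.

\begin{thebibliography}{99}

\bibitem[Abrams and Kenyon(2017)]{AbramsKenyon}
Abrams, A., Kenyon, R., 2017. Fixed-energy harmonic functions. Discrete Analysis. arXiv:1505.05785.

\bibitem[Bar-Gera(2010)]{BarGera}
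Bar-Gera, H., 2010. Traffic assignment by paired alternative segments. Transportation Research Part B 44, 1022--1046.

\bibitem[Basu et al.(2017)]{Basu}
Basu, S., Yang, G., Lianeas, T., Nikolova, E., Chen, Y., 2017. Reconciling selfish routing with social good. arXiv:1707.00208.

\bibitem[Beckmann et al.(1956)]{Beckmann}
Beckmann, M., McGuire, C.B., Winsten, C.B., 1956. Studies in the Economics of Transportation. Yale University Press.

\bibitem[Connelly(2005)]{Connelly}
Connelly, R., 2005. Generic global rigidity. Discrete \& Computational Geometry 33, 549--563.

\bibitem[Daganzo(1995)]{Daganzo}
Daganzo, C.F., 1995. A Pareto optimum congestion reduction scheme. Transportation Research Part B 29, 139--154.

\bibitem[van den Dries(1998)]{Dries}
van den Dries, L., 1998. Tame Topology and O-minimal Structures. Cambridge University Press.

\bibitem[Dubey(1986)]{Dubey}
Dubey, P., 1986. Inefficiency of Nash equilibria. Mathematics of Operations Research 11, 1--8.

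\bibitem[Engelson and Lindberg(2006)]{Engelson}
Engelson, L., Lindberg, P.O., 2006. Congestion pricing of road networks with users having different time values. In: Mathematical and Computational Models for Congestion Charging. Springer.

\bibitem[Fortune et al.(1980)]{Fortune}
Fortune, S., Hopcroft, J., Wyllie, J., 1980. The directed subgraph homeomorphism problem. Theoretical Computer Science 10, 111--121.

\bibitem[Garey and Johnson(1979)]{Garey}
Garey, M.R., Johnson, D.S., 1979. Computers and Intractability. Freeman.

\bibitem[Guo and Yang(2010)]{Guo}
Guo, X., Yang, H., 2010. Pareto-improving congestion pricing and revenue refunding with multiple user classes. Transportation Research Part B 44, 972--982.

\bibitem[Hagstrom and Abrams(2001)]{Hagstrom}
Hagstrom, J.N., Abrams, R.A., 2001. Characterizing Braess's paradox for traffic networks. In: Proceedings of the IEEE Conference on Intelligent Transportation Systems.

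\bibitem[Hoffmann et al.(2025)]{Hoffmann}
Hoffmann, M., Bujak, M., Jamr\'oz, G., Kucharski, R., 2025. Wardropian Cycles make traffic assignment both optimal and fair by eliminating price-of-anarchy with Cyclical User Equilibrium for compliant connected autonomous vehicles. arXiv:2507.19675.

\bibitem[Jahn et al.(2005)]{Jahn}
Jahn, O., M\"ohring, R.H., Schulz, A.S., Stier-Moses, N.E., 2005. System-optimal routing of traffic flows with user constraints in networks with congestion. Operations Research 53, 600--616.

\bibitem[Jalota et al.(2021)]{Jalota}
Jalota, D., Solovey, K., Tsao, M., Zoepf, S., Pavone, M., 2021. Balancing fairness and efficiency in traffic routing via interpolated traffic assignment. arXiv:2104.00098.

\bibitem[Lawphongpanich and Yin(2010)]{Lawphongpanich}
Lawphongpanich, S., Yin, Y., 2010. Solving the Pareto-improving toll problem via manifold suboptimization. Transportation Research Part C 18, 234--246.

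\bibitem[Mertikopoulos and Moustakas(2009)]{Mertikopoulos}
Mertikopoulos, P., Moustakas, A.L., 2009. Balancing traffic in networks: redundancy, learning and the effect of stochastic fluctuations. arXiv:0912.4012.

\bibitem[Milchtaich(2006)]{Milchtaich}
Milchtaich, I., 2006. Network topology and the efficiency of equilibrium. Games and Economic Behavior 57, 321--346.

\bibitem[Oxley(2011)]{Oxley}
Oxley, J., 2011. Matroid Theory, 2nd ed. Oxford University Press.

\bibitem[Roughgarden(2003)]{Roughgarden03}
Roughgarden, T., 2003. The price of anarchy is independent of the network topology. Journal of Computer and System Sciences 67, 341--364.

\bibitem[Roughgarden(2006)]{Roughgarden06}
Roughgarden, T., 2006. On the severity of Braess's paradox: designing networks for selfish users is hard. Journal of Computer and System Sciences 72, 922--953.

\bibitem[Su et al.(2026)]{Su}
Su, P.-Y., Alanqary, A., Ferguson, B.L., Wu, M., Bayen, A.M., Sastry, S., 2026. Average unfairness in routing games. arXiv:2601.16187.

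\bibitem[Varchenko(1995)]{Varchenko}
Varchenko, A., 1995. Critical points of the product of powers of linear functions and families of bases of singular vectors. Compositio Mathematica 97, 385--401.

\bibitem[Wardrop(1952)]{Wardrop}
Wardrop, J.G., 1952. Some theoretical aspects of road traffic research. Proceedings of the Institution of Civil Engineers 1, 325--362.

\bibitem[Waugh(1944)]{Waugh}
Waugh, F.V., 1944. Does the consumer benefit from price instability? Quarterly Journal of Economics 58, 602--614.

\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{prop:size}}\label{app:size}

Assume $\Delta>0$. Put $D=\ip{x}{x}$, $\bar h=f^{\SO}-f$ and $\bar z=L\bar h$. Let $P$ be the projection \eqref{eq:projection}, and write $y^-=\max(-y,0)$.

\emph{The compensation needed.}
The function $C$ is quadratic and minimal at $f^{\SO}$, so $\ip{\bar z}{\bar z}\le\Delta$. For $\theta\in(0,1]$ put $f^\theta=f+\theta\bar h$ and $\mathbf r=\bC(f^\theta)-\bC(f)$. By convexity $\sum_wr_w\le-\theta\Delta$. At the times of $f$, no route is faster than the used routes of its pair. Hence
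\[
r_w\ge\theta\ip{L_wf^\theta}{\bar z}\ge-\theta\ip{L_wf^\theta}{\bar z^-}.
\]
On links with $\bar z_e<0$ we have $(Lf^\theta)_e\le x_e$. Summing over $w$ and applying Cauchy--Schwarz gives $\|\mathbf r^-\|_1\le\theta\sqrt{D\Delta}$. It follows that $\Delta\le D$ and
\[
\|P\mathbf r\|_1\le\|\mathbf r\|_1+\Big|\sum_wr_w\Big|=2\|\mathbf r^-\|_1\le2\theta\sqrt{D\Delta}.
\]

\emph{The fluctuations needed.}
We claim that for $u\in N$, the vectors in \eqref{eq:triple} can be chosen with $g_j$ continuous in $u$ and
\begin{equation}\label{eq:gbound}
|g_j(u)|\le\Gamma\,\frac{\|u\|_1}{D}\,f,\qquad\Gamma=\Gamma_0(f)\Lambda\ge1 .
\end{equation}
First use the standard inner product on $Z$; Proposition~\ref{prop:onto} holds for any inner product. Choose $d'$ and $z'$ linear in $u$. For $u\ne0$, divide $d'$ by $\|u\|_1$ and multiply $z$ by $\|u\|_1$. Lift vectors of $Z$ by a fixed linear right inverse of $L:H\to Z$, and rescale by constants as in the proof of Theorem~\ref{thm:three}. The resulting $g_j$ are continuous and positively homogeneous in $u$, and they depend only on $f$ and $u$.

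Next replace each $Lg_j$ by the vector of $Z$ that represents the same functional in $\ip{\cdot}{\cdot}$, and lift again. The replacement is linear, so \eqref{eq:triple} now holds for the actual slopes. It multiplies Euclidean norms by at most $1/a_{\min}\le\Lambda\|x\|_2^2/D$, where $a_{\min}$ is the least slope of a used congestible link. This proves \eqref{eq:gbound}.

\emph{The cycle.}
Put $f_j=f^\theta+d_j+g_j$. As $\bC$ is quadratic, \eqref{eq:triple} gives exactly
\[
-\bS=\mathbf r+u+\mathbf e(u),\qquad e_w(u)=\frac13\sum_j\ip{L_wg_j}{Lg_j}.
\]
By \eqref{eq:gbound}, $\|\mathbf e(u)\|_1\le\Gamma^2\|u\|_1^2/D$.

Take $\theta=1/(32\Gamma^2)$, and let $u$ range over the ball $\|u\|_1\le4\theta\sqrt{D\Delta}$ in $N$. There $|g_j|\le4\Gamma\theta f\le f/8$. Also $f^\theta\ge(1-\theta)f$ and $|d_j|\le f/4$, so the $f_j$ are patterns. Moreover $\|\mathbf e(u)\|_1\le\theta\Delta/2$, and hence $\|P\mathbf e(u)\|_1\le\theta\sqrt{D\Delta}$.

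The continuous map $u\mapsto-P(\mathbf r+\mathbf e(u))$ therefore sends the ball into itself. By Brouwer's theorem it has a fixed point. At that point $P\bS=0$, so $\bS=\sigma\pi$ with
\[
\sigma\ge\theta\Delta-\frac{\theta\Delta}{2}=\frac{\Delta}{64\,\Gamma_0(f)^2\Lambda^2}.
\]
This proves the proposition.\qed

\section{Proof of Proposition \ref{prop:static}}\label{app:static}

It is NP-hard to decide whether a connected graph on vertices $1,\dots,n$ has an independent set of size $K$, where $2\le K\le n$ \citep{Garey}. Put
\[
\kappa=K-\tfrac12,\qquad q=\frac1{4n^2},\qquad\xi=nq,\qquad\chi=\frac{1+\xi}{1-\xi}=\frac{4n+1}{4n-1}.
\]
Since $K\le n$, we have $\chi\kappa<K$. It follows that $\chi(K-1)=\chi\kappa-\chi/2<\kappa$.

The network has bridges $0,1,\dots,n$, and each OD pair reaches two of them by links of zero time. For each vertex $i$, a pair of demand $2$ chooses between bridges $0$ and $i$. For each edge $ij$, a pair of demand $2q$ chooses between bridges $i$ and $j$. Bridge $0$ has slope $1/\kappa$, and the others have slope $1$. Choose the intercepts so that every bridge takes time $2n$ when every pair splits evenly. They are non-negative.

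The even split is a UE with full support. It is linked, because the graph is connected and, for each edge $ij$, the vectors $e_0-e_i$, $e_0-e_j$, $e_i-e_j$ form a circuit. It is not optimal: the external cost $x_et_e'$ equals $n/\kappa>1+\xi$ on bridge $0$, and is at most $1+\xi$ on the others.

Consider any pattern. Let $z$ be its change of link flows, and put $s=-z_0=\sum_{i\ge1}z_i$. Let the pair of vertex $i$ send $1+h_i$ over bridge $i$. Then $|h_i|\le1$ and $|h_i-z_i|\le\xi$. The total time of this pair changes by
\begin{equation}\label{eq:vertex}
(1+h_i)z_i-(1-h_i)s/\kappa .
\end{equation}

\emph{An independent set gives an improvement.}
Let $I$ be independent of size $K$. Send each edge pair entirely to an end outside $I$. Choose the $h_i$ so that $z_i=\varepsilon$ on $I$ and $z_i=-\varepsilon^2$ at the other vertices. This is feasible for small $\varepsilon$, since $|h_i|\le\xi+\varepsilon$. Then $s=K\varepsilon-O(\varepsilon^2)>0$. The edge pairs and the pairs of vertices outside $I$ use only bridges that have become faster. For $i\in I$, \eqref{eq:vertex} is at most
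\[
\varepsilon\big[(1+\xi)-(1-\xi)K/\kappa\big]+O(\varepsilon^2).
\]
This is negative for small $\varepsilon$, because $\chi\kappa<K$.

\emph{A saving gives an independent set.}
Let a pattern be OD-fair with positive total saving. Then $z\ne0$. The set $I=\{i\ge1:z_i>0\}$ is independent, since otherwise an edge pair would lose.

Suppose $I$ is empty. Then $s<0$ and all $h_i\le\xi$. Since \eqref{eq:vertex} is non-positive, $\chi|z_i|\ge|s|/\kappa$ for every $i\ge1$. Summing gives $\chi\kappa\ge n\ge K$, a contradiction.

So $I$ is non-empty. For $i\in I$ we have $h_i>-\xi$, and \eqref{eq:vertex} forces $s>0$ and $z_i\le\chi s/\kappa$. Thus $s\le\sum_{i\in I}z_i\le|I|\chi s/\kappa$. Therefore $|I|\ge\kappa/\chi>K-1$.\qed

\section{Proof of Proposition \ref{prop:general}}\label{app:general}

Let $G$ be a directed graph with $m$ arcs and distinct vertices $s_1,s_1',s_2,s_2'$. It is NP-hard to decide whether $G$ has arc-disjoint paths from $s_1$ to $s_1'$ and from $s_2$ to $s_2'$ \citep{Fortune}. We may assume that each path exists separately.

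Put $\eta=\eta_0/m$, where $\eta_0>0$ is a small rational constant depending on $p$ and $\varepsilon$. Give each arc of $G$ the time $2\eta x$. Add vertices $o_1,o_2,v,o_1'$ and the following links:
\begin{center}
\begin{tabular}{lcccccc}
\toprule
Link & $o_1o_2$ & $o_2v$ & $vo_1'$ & $vs_2$ & $o_1s_1$ & $s_1'o_1'$\\
Time & $0$ & $\eta x$ & $x^p$ & $p+1$ & $1+2\eta$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Pair 1 has demand $1$ from $o_1$ to $o_1'$. Pair 2 has demand $\eta$ from $o_2$ to $s_2'$.

In UE, pair 1 uses only the route $o_1o_2vo_1'$, with time $1+\eta(1+\eta)$. Pair 2 is alone in $G$. The times there are proportional to the flows, so its equilibrium flow also minimises its own total time in $G$. In particular $C(f^{\UE})\ge1$.

\emph{Suppose the disjoint paths exist.}
Send $y_p$ units of pair 1 through $o_1s_1$ and the first path, and all of pair 2 along the second path. The time of a driver of pair 2 changes by at most $-\eta y_p+2\eta^2m$, which is negative for small $\eta_0$. The total time, and that of pair 1, is $1/\rho_p+O(\eta_0)$. For small $\eta_0$ this is the required CUE.

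\emph{Suppose they do not exist.}
In any pattern, let $y$ be the flow on $o_1s_1$. Pair 2 saves a total time of $\eta^2y$ on the link $o_2v$. But each of its paths in $G$ shares an arc with each path from $s_1$ to $s_1'$, which costs it at least $2\eta^2y$. Its own congestion in $G$ costs at least as much as in UE. Hence $C_2\ge C_2^{\UE}+\eta^2y$.

An OD-fair cycle must therefore have $y=0$ on every day, and pair 2 saves nothing. Let $y'$ be the flow of pair 1 on $vs_2$ on such a day. By Bernoulli's inequality,
\[
C_1\ge\eta(1+\eta)+(1-y')^{p+1}+(p+1)y'\ge C_1^{\UE}.
\]
So pair 1 saves nothing either.\qed

\end{document}
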